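# Acceleration by the Choice of Energy in the Energy-Based Adaptive Gradient Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** The generalized energy-based adaptive gradient method (gAEGD) of Feng and Liu depends on a concave energy function, and no principle for choosing this function has been available. We show that the choice determines the complexity exponent of the method. With the energy $\hat F(s)=(10+\log(1+s))^2$ and a large initial energy parameter, the unmodified iteration minimizes every strongly convex quadratic with condition number $\kappa$ in $\sqrt\kappa$ steps, up to logarithmic factors, from almost every initial point. This matches the worst-case order of conjugate gradients without momentum or a prescribed step schedule. For the $\beta$-th power of the logarithm, the exponent of $\kappa$ is exactly $1/\beta$ when $1<\beta\le2$. Acceleration disappears for $\beta>2$, and it is also absent for the square root, power and logarithmic energies used so far. The accelerated methods still drive the gradient to zero on every $L$-smooth objective that is bounded below. The speedup comes from one very large excursion of the objective, so the results concern exact arithmetic.

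## 1. Introduction

Consider the problem
$$\min_{x\in\mathbb R^d}f(x),$$
where $f$ is differentiable and $f^*=\inf f$ is finite. Fix $c$ with $f^*+c>0$ and a smooth, strictly increasing, concave function $\hat F:\mathbb R^+\to\mathbb R^+$. Starting from $x_0$ and $r_0>0$, the gAEGD method [1] computes
$$r_{k+1}=\frac{r_k}{1+\eta\frac{F_k'}{F_k}\|\nabla f(x_k)\|^2},\qquad x_{k+1}=x_k-\eta_k\nabla f(x_k),\qquad \eta_k=\eta\frac{r_{k+1}}{F_k},\tag{1.1}$$
where $F_k=\hat F(f(x_k)+c)$ and $F_k'=\hat F'(f(x_k)+c)$. The choice $\hat F(s)=\sqrt s$ gives AEGD [2], and $\hat F(s)=\log(1+s)$ gives ALEGD [1].

For every admissible energy, the rates proved in [1] have the same order as those of gradient descent. The experiments there nevertheless depend on $\hat F$, and Feng and Liu name its selection as the main question they leave open. They also regard conjugate gradients as out of reach on structured problems. We answer the selection question for quadratics, and find that the right energy attains the worst-case order of conjugate gradients up to logarithms.

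### 1.1. Main Contribution

- **An optimal energy.** With a squared logarithm, (1.1) solves every strongly convex quadratic in $\tilde O(\sqrt\kappa)$ iterations (Theorem 4.1). The bound is deterministic and non-asymptotic. The initial error must have a nonzero component in the top eigenspace, whose size enters through its logarithm.

- **The complexity exponent as a function of the energy.** Fix $\eta$ and $c$, and tune $r_0$. Theorems 4.1 and 5.1 give the following counts on the class of quadratics defined in Section 5.

| Energy | Iterations |
|---|---|
| $\log(1+s)$ (ALEGD) | at least $\kappa^{1-o(1)}$ |
| $\log^\beta$ type, $1<\beta\le2$, small $\eta$ | $\kappa^{1/\beta+o(1)}$ |
| $\log^\beta$ type, $\beta>2$ | at least $\kappa^{1-o(1)}$ |
| $s^p$, $0<p\le1$ (including AEGD), $r_0\le\kappa^{O(1)}$ | at least $\kappa^{1-o(1)}$ |
| any energy | at least $\kappa^{1/2}$ |

- **Non-convex convergence with arbitrarily long first steps.** For the same energies and parameters, $\nabla f(x_k)\to0$ on every $L$-smooth function bounded below (Theorem 3.1).

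### 1.2. Related Works

Rates of gradient descent type for energy-based methods appear in [1, 2, 3]. Closely related scalar auxiliary variable schemes are studied in [4], and general auxiliary functions for gradient flows in [5]. The positivity condition in [1, Lemma 3.3] is $\eta<4F^*(r_0-F_0+F^*)/(Lr_0^2)$, where $F^*=\hat F(f^*+c)$. It forces $\eta_k<4/L$ for all $k$, so it excludes the long steps used here. To our knowledge, no accelerated rate has been published for (1.1).

Acceleration on quadratics by step sizes alone is due to Young [6], who prescribed the reciprocals of the Chebyshev nodes. Stable orderings of these steps are studied in [7, 8]. The description of acceleration by the logarithmic potential of the reciprocal steps, which we use, appears in [9, 10]. For general convex functions, see the schedules of [11] and the adaptive policy of [12]. Those methods construct their long steps explicitly. In (1.1) the steps are produced by feedback from the current objective value and gradient norm.

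A transient rise of the objective that ends in a stable regime is known as a catapult [13]. Arora, Li and Panigrahi [14] showed that normalizing the gradient by $\sqrt f$ holds the step near the stability threshold. Both effects occur in our analysis.

### 1.3. Organization

Section 2 motivates the new energies. Section 3 treats non-convex objectives, Section 4 proves the accelerated rates, and Section 5 proves the lower bounds. Section 6 discusses limitations.

### 1.4. Notations

We write $f_k=f(x_k)$, $\nabla f_k=\nabla f(x_k)$ and $E_k=f_k-f^*$. The class $C^{1,1}_L(\mathbb R^d)$ consists of the functions with $L$-Lipschitz gradient. Logarithms are natural.

## 2. Method

### 2.1. Method derivation

This subsection is motivation only. On a quadratic, the error in an eigendirection with eigenvalue $\lambda$ is multiplied by $\prod_k(1-\eta_k\lambda)$. If $\eta_0\gg1/L$, the top eigendirection grows at least geometrically, so $\log f_k$ is roughly proportional to $k$. An energy $\hat F\approx\log^\beta$ then makes $1/\eta_k$ roughly proportional to $k^\beta$. For $\beta=2$ the product resembles Euler's product
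$$\prod_{k\ge1}\Big(1-\frac{z^2}{k^2}\Big)=\frac{\sin\pi z}{\pi z}.$$

In general, the size of the product is governed by the classical Mellin integral
$$\int_0^\infty y^{s-1}g(y)\,dy=\frac\pi s\cot\frac{\pi s}{\beta},\qquad g(y)=\log|1-y^{-\beta}|,\quad 0<s<\beta.\tag{2.1}$$
At $s=1$ this is negative for $1<\beta<2$ and positive for $\beta>2$. For $\beta=2$, evaluating and differentiating at $s=1$ gives
$$\int_0^\infty g(y)\,dy=0,\qquad\int_0^\infty g(y)\log y\,dy=-\frac{\pi^2}2.\tag{2.2}$$
The second integral decides the borderline case, because $\log f_k$ grows more slowly as the steps shrink.

### 2.2. Admissible energy functions

In Sections 3 and 4 we use
$$\hat F(s)=(10+\log(1+s))^\beta,\qquad1<\beta\le2.\tag{2.3}$$
With $v=10+\log(1+s)$, we have $\hat F''=\beta v^{\beta-2}(\beta-1-v)/(1+s)^2<0$. Also $\hat F'>0$, $\hat F\to\infty$ and $\hat F'\to0$. Thus (2.3) satisfies all the assumptions made on energies in [1].

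Define
$$A=\eta L,\quad S_k=1+c+f_k,\quad v_k=10+\log S_k,\quad \rho_k=\frac{\|\nabla f_k\|^2}{2LS_k},\quad a_k=L\eta_k,\quad b_k=\frac{Ar_k}{F_k}.$$
Then $v_k\ge10$. Since $\|\nabla f_k\|^2\le2LE_k$, we also have $\rho_k\le1$. The iteration gives
$$\frac{r_k}{r_{k+1}}=1+\theta_k,\qquad\theta_k=\frac{2\beta A\rho_k}{v_k},\qquad b_k=(1+\theta_k)a_k,\qquad b_{k+1}=a_k\frac{F_k}{F_{k+1}}.\tag{2.4}$$

## 3. Convergence theory: non-convex optimization

We first show that a long initial step cannot exhaust the energy.

**Theorem 3.1.** *Let $f\in C_L^{1,1}(\mathbb R^d)$ be bounded below, and use the energy (2.3). If $A\le1/3$ and $Ar_0\ge2F_0$, then*
$$a_k\ge2-3A\quad\text{for all }k,\qquad\inf_kr_k>0,\qquad\sum_k\|\nabla f_k\|^2<\infty.$$

*Proof.* We prove $b_k\ge2-2A$ by induction. It holds for $k=0$. If it holds for $k$, then $\theta_k\le2A/5$ gives $a_k\ge2-3A\ge1$. Smoothness gives
$$f_{k+1}\le f_k+\frac{a_k(a_k-2)}{2L}\|\nabla f_k\|^2.$$

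**Case 1: $a_k\ge2$.** Put $t=a_k-1$. Then $E_{k+1}\le t^2E_k$, so $v_{k+1}\le v_k+2\log t$. Hence
$$F_{k+1}/F_k\le(1+\tfrac15\log t)^2\le\sqrt t\le a_k/2,$$
and $b_{k+1}\ge2$.

**Case 2: $2-2A\le a_k<2$.** Here $F_{k+1}\le F_k$, so $b_{k+1}\ge a_k\ge2-2A$.

**Case 3: $a_k<2-2A$.** Now $f_{k+1}\le f_k-\eta\|\nabla f_k\|^2$. Concavity gives $F_{k+1}\le(1-\theta_k)F_k$, so $b_{k+1}\ge a_k/(1-\theta_k)\ge b_k$.

This completes the induction. In particular, $F^*\le F_k\le Ar_k\le Ar_0$. Thus $r_k$ is bounded away from zero, which implies $\sum\theta_k<\infty$. Moreover $f_k$ is bounded, so $F_k'/F_k$ is bounded away from zero. The last assertion follows. ∎

## 4. Convergence rates

Let
$$f(x)=f^*+\tfrac12(x-x^*)^TH(x-x^*),\qquad H\succ0,\qquad L=\lambda_{\max}(H),\qquad\kappa=L/\lambda_{\min}(H).$$
The *mass* of a set of eigenvalues at time $k$ is the contribution of their eigenspaces to $E_k$. Let $E^{\rm top}$ be the mass of $\{L\}$ at time $0$. Assume $E^{\rm top}>0$, and put
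$$D=10+\log S_0+\log(S_0/E^{\rm top}).$$

**Theorem 4.1 (Acceleration).** *For each $\beta\in(1,2]$ there are constants $A_0,C_0>0$, depending only on $\beta$, with the following property. Run (1.1) with the energy (2.3) and $A=\eta L\le A_0$. Let $\epsilon\in(0,1)$, and suppose that $M=(Ar_0)^{1/\beta}$ satisfies*
$$M\ge16D^2,\qquad Q:=\frac{M}{\kappa^{1/\beta}\log^2M}\ge\frac{C_0}{A^3}\Big(D+\log\frac\kappa\epsilon\Big).\tag{4.1}$$
*Then $f_k-f^*\le\epsilon$ for every $k\ge C_0M/A$.*

For fixed $A$, condition (4.1) holds with $M$ equal to $\kappa^{1/\beta}$ times a polynomial in $D$ and $\log(\kappa/\epsilon)$. The choice $\beta=2$ gives the announced complexity.

For the proof, rescale $x$ so that $L=1$. The mass of an eigenvalue $\lambda$ is then its initial mass times $P_k(\lambda)^2$, where
$$P_k(\lambda)=\prod_{j<k}(1-a_j\lambda).$$
Constants denoted by $C$ or implicit in $O(\cdot)$ depend only on $\beta$. We will choose a small number $\lambda_0$, then a small $A_0\le\lambda_0/3$, and finally a large $C_0$. In particular, $M$ is large.

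Since $b_0\ge(M/D)^\beta\ge2$, Theorem 3.1 applies. Set
$$m_k=(Ar_{k+1})^{1/\beta},\qquad w_k=a_k^{-1/\beta}=v_k/m_k.$$
The sequence $m_k$ is nonincreasing, and $10\le v_k\le m_k\le M$.

Let $K$ be the first index with $a_K<3$. We call the steps $k<K$ the *first stage*. For these steps put
$$\ell_k=2\log(a_k-1)\ge\log a_k>1.$$

**Lemma 4.2 (Growth in the first stage).** *For $k<K$ there are $d_k\ge0$ and $\xi_k\in[0,2A]$ such that*
$$v_{k+1}-v_k=\ell_k-d_k,\qquad m_k(w_{k+1}-w_k)=\ell_k-d_k+\xi_k,\qquad\sum_{k<K}d_k\le D.\tag{4.2}$$
*Furthermore:*

1. *$K\le2M$, and $\log|P_k(\lambda)|\le(v_k+D)/2$ for $k\le K$ and $\lambda\in[0,1]$.*
2. *If $i\le k\le K$, $v_i\ge2D$, and $\ell_j\ge\underline\ell>0$ for $i\le j<k$, then*
$$w_k\ge\frac{w_i}2,\qquad0\le\log\frac{m_i}{m_k}\le\frac{2A}{\underline\ell}\log\frac{2w_k}{w_i}.\tag{4.3}$$

*Proof.* For $k<K$ we have $|1-a_k\lambda|\le a_k-1$ on $[0,1]$. Hence $d_k:=\ell_k-(v_{k+1}-v_k)\ge0$. Since $S_k\ge E^{\rm top}P_k(1)^2$,
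$$\sum_{j<k}d_j=\log\frac{S_0P_k(1)^2}{S_k}\le D.$$
Also $m_kw_{k+1}=v_{k+1}(1+\theta_{k+1})^{1/\beta}$ lies in $[v_{k+1},v_{k+1}+2A]$. This proves (4.2).

Both $k$ and $2\log|P_k(\lambda)|$ are at most $\sum_{j<k}\ell_j\le v_k+D$, which gives (1).

For (2), note that $v_j\ge v_i/2+(j-i)\underline\ell$ for $i\le j\le k$. Therefore
$$\log\frac{m_i}{m_k}\le\sum_{j=i+1}^k\frac{2A}{v_j}\le\frac{2A}{\underline\ell}\log\Big(1+\frac{2(k-i)\underline\ell}{v_i}\Big)\le\frac{2A}{\underline\ell}\log\frac{2v_k}{v_i}.$$
Finally, $1/2\le v_k/v_i\le w_k/w_i$. ∎

The next lemma shows that the first stage reduces $m_k$ by at most a logarithmic factor.

**Lemma 4.3 (Retained energy).** *If $3\le\alpha\le M$ and $a_j\ge\alpha$ for all $j<k$, then*
$$m_k\ge\frac{M\log\alpha}{4\log M}.$$

*Proof.* For $n\ge0$, let $K_n\le K$ be the first index $j$ with $a_j<\max\{3,M^{\beta2^{-n-1}}\}$.

For $j<K_0$ we have $v_j\le\sqrt M$ and $\ell_j\ge\frac12\log M$. Since $D\le\sqrt M/4$, (4.2) gives $K_0+1\le\sqrt M$. We claim that
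$$\sum_{j\le K_0}\rho_j/v_j\le C.$$
Let $i\le K_0$ be the first index with $\rho_i\ge4/\sqrt M$. The terms before $i$, or all terms if no such index exists, sum to at most $1$. At time $i$, the eigenvalues $\lambda\ge2/\sqrt M$ have mass at least $2S_i/\sqrt M\ge M^{-1/2}$. Each step before $K_0$ multiplies this mass by at least
$$(2M^{(\beta-1)/2}-1)^2\ge M^{\beta-1}.$$
Thus $v_{i+t}\ge\max\{10,((\beta-1)t-\frac12)\log M\}$ for $i+t\le K_0$. Summing the reciprocals proves the claim.

It follows that $m_{K_0}\ge e^{-CA}M\ge3M/4$. Hence $v_{K_0}\ge\frac34\sqrt M\ge3D$, and $v_j\ge2D$ for $K_0\le j\le K$.

If $n\ge1$ and $K_{n-1}<K_n$, then $w_{K_{n-1}}>M^{-2^{-n}}$ and $w_{K_n}\le1$. Apply (4.3) with $\underline\ell=\max\{1,2^{-n-1}\log M\}$ to obtain
$$\log(m_{K_{n-1}}/m_{K_n})\le6A\le\log2.$$
Consequently $m_{K_n}\ge2^{-n-1}M$ for all $n$. Take the least $n\ge0$ with $M^{2^{-n}}\le\alpha$. Then $k\le K_n$ and $2^n\le2\log M/\log\alpha$, which proves the lemma. ∎

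The main estimate says that the first stage, while it increases $f$, removes the error at all small eigenvalues.

**Lemma 4.4 (Damping of small eigenvalues).** *For $1/\kappa\le\lambda\le\lambda_0$,*
$$|P_K(\lambda)|\le e^{-Q/8}.$$

*Proof.* Put
$$X=\lambda^{1/\beta},\qquad\ell=2\log(1/\lambda),\qquad y_k=w_k/X.$$
Then $\log|P_K(\lambda)|=\sum_{k<K}g(y_k)$, with $g$ as in (2.1). In this proof, $o(1)$ tends to zero uniformly as $\lambda_0\to0$.

**Step 1: Reduction to a window.** Let $i$ and $j$ be the first indices with $y_i\ge\ell^{-2}$ and $y_j\ge\ell^2$. If $y_k<\ell^2$, then
$$a_k>\lambda^{-1}\ell^{-4}\ge\lambda^{-1/2}\ge3.$$
Hence $i\le j\le K$. Apply Lemma 4.3 with $\alpha=\lambda^{-1/2}$. Since $\ell\le2\log\kappa\le4\log M$, we obtain
$$\Gamma:=m_iX/\ell^2\ge Q/64.$$
By (4.1), $\Gamma/(D+\ell)$ is as large as we wish. In particular, $v_i\ge\Gamma\ge3D>v_0$, so $i\ge1$ and $v_k\ge2D$ for $i\le k\le K$.

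We have $\ell_{i-1}+\xi_{i-1}\le4\log m_{i-1}$, and $(\log t)/t$ decreases for $t\ge10$. Thus (4.2) gives
$$y_i\le\ell^{-2}\Big(1+\frac{4\log m_i}{\Gamma}\Big)\le2\ell^{-2},$$
where we used $4\log m_i\le4\log\Gamma+8\log\ell+2\ell\le\Gamma$. Hence $v_i\le2\Gamma$.

By (4.3), $y_k\ge y_j/2\ge1$ for $j\le k<K$, and these terms satisfy $g(y_k)\le0$. Using Lemma 4.2(1) for the terms before $i$, we conclude that
$$\log|P_K(\lambda)|\le\Gamma+\frac D2+\sum_{k=i}^{j-1}g(y_k).\tag{4.4}$$

**Step 2: Spacing within the window.** For $i\le k<j$ we have $\ell^{-2}/2\le y_k<\ell^2$, and therefore
$$\ell_k=\ell-2\beta\log y_k+O(\lambda^{1/2})=(1+o(1))\ell.$$
By (4.3), $m_k=(1+o(1))m_i$. Write (4.2) as
$$y_{k+1}=y_k+\sigma_k-\frac{d_k}{m_kX},\qquad\sigma_k=\frac{\ell_k+\xi_k}{m_kX}\le\sigma:=\frac C{\Gamma\ell}\le1.$$

Let $n$ be the first index with $y_n\ge1$. Then $i<n<j$ and $y_n\le2$. Applying (4.3) between $k$ and $n$ gives
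$$|\log(m_k/m_n)|\le CA(1+|\log y_k|)/\ell.$$
Set $\Gamma_*=m_nX/\ell^2=(1+o(1))\Gamma$. Expanding $1/\sigma_k$ yields
$$\frac1{\sigma_k}=\Gamma_*(\ell+2\beta\log y_k+e_k),\qquad|e_k|\le(CA+o(1))(1+|\log y_k|).\tag{4.5}$$
Fix $\gamma>0$ with $\gamma\int_0^\infty|g(y)|(1+|\log y|)\,dy\le1$. For small $\lambda_0$ and $A_0$, the factor $CA+o(1)$ is at most $\gamma$.

**Step 3: Summation.** On $J=[\ell^{-2}/2,\ell^2+1]$, define
$$\bar g=\max\{g,-\ell\},\qquad\Theta(y)=\bar g(y)(\ell+2\beta\log y)+\gamma|\bar g(y)|(1+|\log y|).$$
By (4.5), $g(y_k)\le\Gamma_*\sigma_k\Theta(y_k)$.

On $J$, the function $\bar g$ is bounded in absolute value by $\ell$ and is monotone on each side of $1$. Hence both $\sup_J|\Theta|$ and the total variation of $\Theta$ are $O(\ell^2)$. Let $\Theta^*(y)$ be the supremum of $\Theta$ over $[y-\sigma,y]\cap J$. Bounding $\Theta^*-\Theta$ by the variation on that interval gives $\int_J(\Theta^*-\Theta)\le C\sigma\ell^2$. Therefore
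$$\begin{aligned}
\sum_{k=i}^{j-1}\sigma_k\Theta(y_k)&\le\sum_{k=i}^{j-1}\int_{y_k}^{y_k+\sigma_k}\Theta^*
=\int_{y_i}^{y_j}\Theta^*+\sum_{k=i}^{j-1}\int_{y_{k+1}}^{y_k+\sigma_k}\Theta^*\\
&\le\int_{y_i}^{y_j}\Theta+\frac{C(\ell+D)}\Gamma.
\end{aligned}$$
In the last inequality we used that the intervals $[y_{k+1},y_k+\sigma_k]$ have total length at most $CD/(\Gamma\ell^2)$.

Replacing $g$ by $\bar g$ changes its integral by $O(e^{-\ell})$. If $\beta<2$, then (2.1) gives
$$\int_{y_i}^{y_j}\Theta=\ell\big(\pi\cot(\pi/\beta)+o(1)\big)\longrightarrow-\infty.$$
If $\beta=2$, the integral of $|g|$ outside $[y_i,y_j]$ is $O(\ell^{-2}\log\ell)$. So (2.2) gives
$$\int_{y_i}^{y_j}\Theta\le-2\pi^2+1+o(1).$$
In both cases the integral is at most $-18$ for small $\lambda_0$. For large $C_0$, the sum in (4.4) is then at most $-15\Gamma$. Hence $\log|P_K(\lambda)|\le-8\Gamma\le-Q/8$. ∎

*Proof of Theorem 4.1.* We must show that the objective comes down quickly after time $K$, without amplifying the small eigenvalues again.

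**Step 1: The remaining mass lies near the top eigenvalue.** Lemma 4.3 with $\alpha=3$ bounds $m_K$ from below. Together with $w_K\ge1/3$ and $\ell_k\le4\log M$, it gives
$$v_K\ge\frac M{12\log M},\qquad K\ge\frac{v_K-v_0}{4\log M}\ge\frac Q{50}.\tag{4.6}$$

Consider $\lambda\in(\lambda_0,1-A^2)$. For $k<K$,
$$|1-a_k\lambda|\le(1-A^2)(a_k-1).$$
For $k\ge K$, Theorem 3.1 gives $a_k\ge2-\lambda_0\ge2/(1+\lambda_0)$, so $|1-a_k\lambda|\le a_k-1$. By (4.1) and (4.6), the mass of this interval at any time $k\ge K$ is at most
$$e^{D-2A^2K}E_k\le\tfrac12A^2E_k.$$
By Lemma 4.4, the mass of $(0,\lambda_0]$ at time $K$ is at most $e^{D-Q/4}\le\frac12A^4\epsilon$. It does not increase under steps $a_k\le4$.

Let $\tau$ be the first $k\ge K$ with $E_k\le A^2\epsilon$. Suppose that $K\le k<\tau$ and $b_K,\dots,b_k\le4$. Then the mass below $1-A^2$ is at most $A^2E_k$, so
$$E_{k+1}=\big((a_k-1)^2+O(A^2)\big)E_k,\qquad\rho_k=(1+O(A^2))E_k/S_k.\tag{4.7}$$

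**Step 2: The steps stay bounded.** Under the same assumptions there are two cases.

*Case 1: $a_k\ge2-A/4$.* By (4.7), $S_{k+1}/S_k\ge1-(\frac12+O(A))A\rho_k$. Hence
$$\log(F_{k+1}/F_k)\ge-(\tfrac14+O(A))\theta_k\ge-\tfrac12\log(1+\theta_k).$$
By (2.4),
$$b_{k+1}/b_k\le(1+\theta_k)^{-1/2}\le F_{k+1}/F_k.\tag{4.8}$$

*Case 2: $a_k=2-t$ with $A/4<t\le3A$.* By (4.7), $v_k-v_{k+1}\le2t+O(A^2)$. Since $v_{k+1}\ge10$,
$$b_{k+1}\le(2-t)\big(1+\tfrac25t+O(A^2)\big)\le2-A/25.\tag{4.9}$$

We have $b_K\le4$, so induction gives $b_k\le4$ up to time $\tau$. Once Case 2 has occurred, the stronger bound $b_k\le2-A/25$ persists up to time $\tau$.

**Step 3: Counting the steps.** Suppose that Case 1 occurs at all times from $K$ to $k-1$. Then (4.8) gives $F_k/F_K\ge b_k/b_K\ge1/4$. Thus $v_k\ge v_K/4\ge v_0+1$ by (4.6). It follows that $E_k\ge(1-e^{-1})S_k>1$, so $k<\tau$ and $\theta_k\ge A/M$.

Since $1\le b_k\le4$, inequality (4.8) forces Case 2 to occur at some $k_1\le K+CM/A$, with $k_1<\tau$. For $k_1<k<\tau$, (4.7) and the bound on $b_k$ give
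$$E_{k+1}\le(1-A/25)E_k.$$
We always have $E_k\le e^M$, and (4.1) gives $\log(1/(A^2\epsilon))\le M$. Hence $\tau\le CM/A$.

Finally, for all $k\ge\tau$,
$$a_k\le b_\tau F_\tau/F^*\le(2-A/25)(1+A^2/10)^2\le2.$$
Thus $E_k$ is nonincreasing from time $\tau$ on. ∎

**Remark 4.5.** The condition on $E^{\rm top}$ is the usual one for the power method. If $x_0$ is perturbed by $s$ times a standard Gaussian vector, then $E^{\rm top}\ge Ls^2\delta^2/2$ with probability at least $1-\delta$.

**Remark 4.6.** The smallest eigenvalue need not be known. One can choose $r_0$ from the iteration budget, and Theorem 4.1 then applies to every pair $(\kappa,\epsilon)$ satisfying (4.1).

## 5. Comparison of energy functions

Let $\mathcal Q_\kappa$ be the class of quadratic problems, in any dimension, with spectrum in $[1/\kappa,1]$ and
$$L\ge\tfrac12,\qquad f^*=0,\qquad f_0\le2,\qquad E^{\rm top}\ge1/(2\kappa).$$
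For fixed $c$, these problems have $D=O(\log\kappa)$. Fix also $\eta\le A_0$. By Theorem 4.1, a single choice $r_0=\Theta(\kappa\log^{3\beta}\kappa)$ with the energy (2.3) solves all of them to accuracy $1/\kappa$ in
$$O(\kappa^{1/\beta}\log^3\kappa)$$
iterations. The next theorem supplies the lower bounds in the table of Section 1.1. Part (i) is a form of the classical bound [15], included to show that it holds within $\mathcal Q_\kappa$.

**Theorem 5.1 (Lower bounds).** *Fix $\eta,c,\nu>0$, $\gamma\in(0,1/8)$ and an energy $\hat F$. For all sufficiently large $\kappa$, and every $r_0$ in the stated range, some problem in $\mathcal Q_\kappa$ has $f_k>1/\kappa$ for all $k\le N$, where:*

*(i) For any $\hat F$ and any $r_0>0$, $N=\sqrt\kappa$.*

*(ii) For $\hat F(s)=s^p$ with $0<p\le1$, and $0<r_0\le\kappa^\nu$, $N=\kappa/(128\log^2\kappa)$.*

*(iii) For $\hat F(s)=(q+\log(1+s))^\beta$ with $q\ge0$, and any $r_0>0$,*
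$$N=\kappa^{1/\beta-3\gamma}\quad\text{if }1\le\beta\le2,\qquad N=\kappa^{1-3\gamma}\quad\text{if }\beta>2.$$

*Proof.* Constants may now depend on all the fixed quantities, but not on $\kappa$ or $r_0$.

Let $\omega_I$ be the arcsine probability measure on an interval $I=[u,U]$ with $u>0$. A *block on $I$* consists of $n=\lceil\kappa\rceil$ eigenvalues at the Chebyshev nodes of $I$, each with initial mass $1/n$. By Gauss–Chebyshev quadrature, its mass at time $k<n$ is $\int P_k^2\,d\omega_I$, where $P_k(\lambda)=\prod_{j<k}(1-\eta_j\lambda)$. We use two estimates:
$$\int P_k^2\,d\omega_I\ge\frac1{2k+1}\Big(\frac{\sqrt U-\sqrt u}{\sqrt U+\sqrt u}\Big)^{2k},\tag{5.1}$$
$$\log\int P_k^2\,d\omega_I\ge2\sum_{j<k}\int\log|1-\eta_j\lambda|\,d\omega_I(\lambda).\tag{5.2}$$
For the first, expand $P_k$ in the orthonormal Chebyshev basis and apply Cauchy–Schwarz to $P_k(0)=1$. The second is Jensen's inequality.

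**(i)** Take one block on $[1/\kappa,1]$. By (5.1), $f_k\ge1/(C\sqrt\kappa)$ for $k\le\sqrt\kappa$.

**(ii)** Put $\Lambda=\log^2\kappa/\kappa$. Take blocks on $[1/2,1]$ and $[1/\kappa,\Lambda]$, with masses $T_k$ and $B_k$ respectively. Call a step *long* if $\eta_k\ge8$, and *short* otherwise.

For the upper block, the integral in (5.2) is at least $1$ for a long step. It is at least $-3$ for every step. This is clear if $\eta_k\le1/2$, and otherwise follows from $\int\log|\lambda-z|\,d\omega_{[1/2,1]}\ge\log(1/8)$. Hence, for $k<n$,
$$\log T_k\ge2\,\#\{\text{long steps before }k\}-6\,\#\{\text{short steps before }k\}.\tag{5.3}$$

Let $K$, possibly infinite, be the first short step with $T_K\le c+B_K$. Since $\|\nabla f_k\|^2\ge T_k$, every earlier short step divides $r_k$ by at least $1+\eta p/2$.

If $k<\min\{K,n\}$ is long, then $r_{k+1}\ge8c^p/\eta$ and $T_k\le(\eta r_0)^{1/p}$. The first inequality allows only $O(\log\kappa)$ earlier short steps. The second, together with (5.3), then allows only $O(\log\kappa)$ earlier long steps. Thus $k<K_1$ for some integer $K_1=O(\log\kappa)$.

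Put $K'=\min\{K,K_1\}$. By (5.1), $B_k\ge1/(C\log\kappa)$ for $k\le K'$. We show by induction that
$$B_k\ge B_{K'}/2,\qquad\eta_k\le32\qquad\text{for }K'\le k\le K'+1/(128\Lambda).$$
The bound on the preceding steps makes $B_k$ nonincreasing and gives $B_k\ge(1-32\Lambda)^{2(k-K')}B_{K'}\ge B_{K'}/2$. If $k\le K$, step $k$ is short. If $k>K$, then
$$c+f_k\ge(c+B_K)/2\ge(c+f_K)/4,$$
so $\eta_k\le4\eta_K\le32$. This proves (ii).

**(iii)** Take the single eigenvalue $1$, with mass $T_k$ and $T_0=1$, and a block on $[\Lambda/2,\Lambda]$, with mass $B_k$. The number $\Lambda=o(1)$ is chosen below.

We use the notation of (2.4), now with $L=1$ and $v_k=q+\log S_k\ge\log(1+c)$. Put $h=\eta r_0$, and let $K$ be the first index with $a_K<3$. For $k\le K$,
$$T_k=\prod_{j<k}(a_j-1)^2\ge4^k,\qquad B_k\le T_k,\qquad\log T_k\le v_k\le\log T_k+C.\tag{5.4}$$
In particular, $f_k\ge1$ for $k\le K$.

**Step 1: $K\ge h^{(1-2\gamma)/\beta}$ for large $h$.** Suppose that $k\le h^{(1-2\gamma)/\beta}$ and $a_j\ge h^\gamma$ for all $j<k$. Then $v_j\ge j\gamma\log h$ for $j\le k$. Hence $\sum_{j\le k}\theta_j\le C$ and $\eta r_{k+1}\ge h/C$. Also $a_j\le Ch$, so $v_k\le C(k+1)\log h$. Consequently
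$$a_k\ge h^{2\gamma}/(C\log^\beta h)\ge h^\gamma,$$
and the claim follows by induction.

**Step 2: The steps after $K$ are bounded.** We show that there is a constant $C_1$ such that
$$a_k\le C_1,\qquad B_k\ge B_K/2\qquad\text{for }K\le k\le K+1/(4C_1\Lambda).\tag{5.5}$$
Let $V$ be a large constant, and let $\bar K$ be the first $k\ge K$ with $T_k\le V(1+c+B_k)$. In this step, $o(1)$ refers to $V\to\infty$.

If $\bar K>K$, then $K\ge1$ and $v_K\ge\log V$. The identity
$$a_K=a_{K-1}\frac{(v_{K-1}/v_K)^\beta}{1+\theta_K}$$
gives $a_{K-1}\le Cv_K^\beta$. Thus $v_K-v_{K-1}\le C\log v_K$, and the same identity gives $a_K\ge(1-o(1))a_{K-1}\ge2$. So $a_K$ lies in $I_0=[1+e^{-\eta-1},4]$.

If $K\le k<\bar K$ and $a_k\in I_0$, then $S_{k+1}/S_k=(a_k-1)^2+o(1)$ and $\rho_{k+1}=1-o(1)$. Therefore
$$\log\frac{a_{k+1}}{a_k}=-\frac{2\beta}{v_k}\big(\log(a_k-1)+\eta+o(1)\big).$$
This increment is $o(1)$. It is positive near the left endpoint of $I_0$ and negative near the right endpoint. Hence $a_{k+1}\in I_0$ once $V$ is large enough. Fix such a $V$. In all cases, $a_k\le4$ for $K\le k\le\bar K$.

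For $k>\bar K$, the inequality $B_k\ge B_K/2$ implies $S_k\ge S_{\bar K}/(2V+2)$. This gives $a_k\le4(v_{\bar K}/v_k)^\beta\le C_1$. The induction used in (ii) now proves (5.5).

**Step 3: Small $h$, or $\beta\le2$.** Take $\Lambda=2/\kappa$. If $h\le\kappa^{1-\gamma}$, then (5.4) gives $K\le h+1$ and
$$\sum_{k<K}a_k\le Ch\log\kappa=o(\kappa).$$
Thus $B_K\ge1/2$, and (5.5) gives $f_k\ge1/4$ for $k\le\kappa/(8C_1)$. If $h>\kappa^{1-\gamma}$ and $\beta\le2$, Step 1 gives $K\ge\kappa^{1/\beta-3\gamma}$.

**Step 4: $h>\kappa^{1-\gamma}$ and $\beta>2$.** Take $\Lambda=\kappa^{2\gamma-1}$. We may assume $K<\kappa$. By (5.5), it suffices to prove $B_K\ge1$.

Put $m_k=(\eta r_{k+1})^{1/\beta}$, $X=\Lambda^{1/\beta}$ and $y_k=v_k/(m_kX)=(\Lambda a_k)^{-1/\beta}$. For $k<K$, (5.4) gives $S_{k+1}/S_k\ge(5+c)/(3+c)$. Arguing as for (4.2), we obtain
$$m_kX(y_{k+1}-y_k)=2\log a_k+O(1),\qquad m_kX(y_{k+1}-y_k)\ge(\log a_k)/C.\tag{5.6}$$

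Let $K'$ be the first index with $a_{K'}<\sqrt\kappa$. For $k\le K'$ we have $v_k\ge\frac k2\log\kappa$, so $m_k\ge h^{1/\beta}/C$ as in Step 1. Hence $y_0$ and all increments of $y_k$ before $K'$ are at most
$$C(h\Lambda)^{-1/\beta}\log h=o(1)\qquad(\kappa\to\infty).$$
On the other hand, $y_{K'}\ge\kappa^{1/(4\beta)}$.

Fix a large $R$. While $y_k\in[1/R,R]$, the values $v_k$ vary by a factor of at most $R^2$ and increase by at least $(\log\kappa)/C$ per step. Thus $\sum1/v_k=o(1)$ over these indices, and $m_k$ is constant up to a factor $1+o(1)$. By (5.6), the spacings in this window equal $(1+o(1))\sigma$ for a common $\sigma=o(1)$. Later spacings are at least $\sigma/C$ before $K'$, and at least $\sigma/(C\log\kappa)$ from $K'$ to $K$. Here $C$ does not depend on $R$.

The function
$$\tilde g(y)=\int\log|1-ty^{-\beta}|\,d\omega_{[1/2,1]}(t)$$
is continuous on $(0,\infty)$, positive for small $y$, and at least $-2y^{-\beta}$ for large $y$. Hence
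$$\sigma\sum_{k<K}\tilde g(y_k)\ge\int_{1/R}^R\tilde g-CR^{1-\beta}-o(1).$$
By (2.1),
$$\int_0^\infty\tilde g=\pi\cot(\pi/\beta)\int t^{1/\beta}\,d\omega_{[1/2,1]}(t)>0.$$
The sum is therefore positive when first $R$ and then $\kappa$ are large. Inequality (5.2) gives $B_K\ge1$. ∎

## 6. Discussion

For worst-case iteration complexity on quadratics, the selection problem for gAEGD has a definite answer. The squared logarithm attains the optimal exponent $1/2$, and in the setting of Theorem 5.1 no other exponent $\beta\ge1$ and no power energy does. The proof also gives each of the two stages observed in [1] a role when $r_0$ is large. The unstable first stage removes the error at small eigenvalues, and the second stage removes the error at large ones.

The results have three limitations. First, by (4.6), $\log f_k$ reaches order at least $M/\log M$. As with Young's steps taken in decreasing order, this makes the iteration unsuitable for fixed precision when $\kappa$ is large. Whether an admissible energy can attain the same rate with a polynomially bounded excursion remains open. Second, acceleration is proved only for quadratics and for the scalar method, with $r_0$ much larger than the default $F_0$. For other objectives, Theorem 3.1 gives stationarity but no accelerated rate. Third, the lower bounds keep $\eta$ and $c$ fixed and do not cover tuning them with $\kappa$.
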